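\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemm}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{prob}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\setlist[enumerate,1]{label=\textup{(\alph*)}}

\newcommand\C{\mathbb{C}}
\newcommand\F{\mathbb{F}}
\newcommand\K{\mathbb{K}}
\newcommand\N{\mathbb{N}}
\newcommand\Q{\mathbb{Q}}
\newcommand\Z{\mathbb{Z}}
\newcommand\cF{\mathcal{F}}
\newcommand\cP{\mathcal{P}}
\newcommand\cQ{\mathcal{Q}}
\newcommand\cR{\mathcal{R}}
\newcommand\cS{\mathcal{S}}
\DeclareMathOperator\rk{rk}
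\DeclareMathOperator\tr{tr}
\DeclareMathOperator\diag{diag}
\DeclareMathOperator\re{Re}

\begin{document}

\title[The complexity of almost multilinear representability]{On the complexity of almost multilinear representability of matroids in characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A matroid is almost multilinear if its rank function is a limit of normalized rank functions of subspace arrangements. K\"uhne and Yashfe proved that this property is undecidable. We determine its exact complexity over fields of characteristic zero: it is $\Pi^0_2$-complete, already for simple matroids of rank three. Over these fields the problem is therefore strictly harder than the halting problem, and no recursively enumerable list of rank inequalities characterizes the almost multilinear matroids. The proof starts from a recent theorem of Fu, Yu, Zhang and Zhao on linear system games, which we transfer to the rank metric by Bachner's unitarization method. We then replace an infinite recursively enumerable system of matrix equations by a finite one without affecting approximate solvability in characteristic zero, and encode the finite system in a single matroid.
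\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{sec:intro}

\subsection{Main results}
Let $M=(E,r)$ be a finite matroid and $\F$ a field. An \emph{arrangement of scale $c$} over $\F$ consists of an integer $c\ge1$ and subspaces $\{W_e\}_{e\in E}$ of a finite dimensional $\F$-vector space. Its \emph{error} is
\[
\max_{S\subseteq E}\Big|r(S)-\frac1c\dim\sum_{e\in S}W_e\Big|.
\]
Write $\delta_\F(M)$ for the infimum of the errors of all arrangements over $\F$. The matroid is \emph{multilinear} over $\F$ if some arrangement has error zero, and \emph{almost multilinear} over $\F$ if $\delta_\F(M)=0$.

\begin{prob}\label{prob:main}
For a fixed field $\F$, \emph{almost multilinear representability over $\F$} is the following decision problem.
\begin{description}
\item[Instance] A finite matroid $M$.
\item[Question] Is $\delta_\F(M)=0$?
\end{description}
\end{prob}

K\"uhne and Yashfe proved that no algorithm solves this problem, working over $\C$ \cite[Theorem 1.4]{KY}. They reduce from the word problem in a finitely presented group. Their argument leaves room for the possibility that a negative answer always has a finite certificate, or at least that an oracle for the halting problem decides the question. Our main result excludes both.

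\begin{theorem}\label{thm:main}
Let $\F$ be a field of characteristic zero. Almost multilinear representability over $\F$ is $\Pi^0_2$-complete under many-one reductions. This remains true for simple matroids of rank three in which only one line has more than three points.
\end{theorem}

(The proof is in Section~\ref{sec:complete}.) Thus the problem is as hard as deciding whether a Turing machine halts on every input. The theorem also separates the two problems studied in \cite{KY}. A connected matroid of rank at least two is entropic exactly when it has a representation by partitions of a finite set \cite{Mat99}. For such matroids entropic representability can therefore be decided with a halting oracle, whereas Problem~\ref{prob:main} in characteristic zero cannot.

Our constructions give two further statements.

\begin{theorem}\label{thm:second}\leavevmode
\begin{enumerate}
\item From a Turing machine and an input one can compute a matroid of rank three which is multilinear over $\Q$ if the machine halts, and is not almost multilinear over any field of characteristic zero otherwise.
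\item Problem~\ref{prob:main} is undecidable for matroids of rank three over every field, of any characteristic.
\end{enumerate}
\end{theorem}

Theorems~\ref{thm:main} and~\ref{thm:second}(a) use the main theorem of the recent preprint \cite{FYZZ}, which we quote as Theorem~\ref{thm:FYZZ}. We do not prove $\Pi^0_2$-hardness in positive characteristic, for the variant in which the field is left unspecified, or for almost entropic matroids.

\subsection{Rank inequalities and approximation}
A \emph{linear rank inequality} over $\F$ is a homogeneous linear inequality with integer coefficients that holds between the dimensions of the partial sums of any tuple of finite dimensional subspaces over $\F$. A matroid \emph{satisfies} it if it holds whenever subsets of the ground set are substituted for the subspaces, with unions in place of sums. Exhibiting a violated inequality is the usual way to show that a matroid is not almost multilinear. Theorem~\ref{thm:main} limits this method, as well as the search for good arrangements.

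\begin{coro}\label{cor:main}
Let $\F$ be a field of characteristic zero.
\begin{enumerate}
\item For every recursively enumerable set of linear rank inequalities over $\F$, infinitely many non-isomorphic matroids of rank three satisfy all of them and are not almost multilinear over $\F$.
\item No algorithm takes a matroid $M$ of rank three and an integer $k\ge 1$ and computes $\delta_\F(M)$ to within $1/k$.
\item For every computable $f:\N\to\N$ there is a matroid of rank three which is almost multilinear over $\F$ but, for infinitely many $k$, has no arrangement over $\F$ of scale at most $f(k)$ and error less than $1/k$.
\end{enumerate}
\end{coro}

\subsection{Related work}
Undecidability was proved for multilinear matroids in \cite{KY19}, for entropic and almost multilinear matroids in \cite{KY}, for almost entropic matroids by Yashfe \cite{Yas}, and for algebraic matroids by Boege and Yashfe \cite{BY}. The reduction in \cite{Yas} again starts from the word problem. An upper bound of $\Pi^0_2$ for recognizing almost entropic vectors appears in \cite{AKNS}.

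Validity of linear rank inequalities was recently shown to be $\Pi^0_1$-complete \cite{Bag,Dio}. Chen \cite{Chen} proved universality and completeness theorems for linear images of the closed rank cones. These results concern inequalities, or questions in which only some linear combinations of the ranks are prescribed. In Problem~\ref{prob:main} every rank is prescribed.

The closest analogue of Theorem~\ref{thm:main} is the theorem of Mousavi, Nezhadi and Yuen \cite{MNY} that it is $\Pi^0_2$-complete to decide whether a nonlocal game has quantum value one; see also \cite{NoComp}. It does not transfer directly, since a matrix of small Hilbert--Schmidt norm can have full rank. We use instead the work of Fu, Yu, Zhang and Zhao \cite{FYZZ}, whose positive instances have exact solutions.

The passage from rank approximations to unitary ones is due to Bachner \cite{Bac}, who applied it to the groups $\mathrm{EL}_3(K[H])$ to find groups that are not linear sofic over $\C$. Section~\ref{sec:halting} adapts his method to an explicit finite system of equations, with full proofs. The geometric constructions in Section~\ref{sec:quadrangles} go back to von Staudt; see \cite{KPY} for their use with matrices. Separating variables by free parameters is familiar from proofs of Mn\"ev's universality theorem \cite{Mnev}, and serves the same purpose as group scrambling in \cite{KY}. The main result of Section~\ref{sec:finite} is in the spirit of Higman's embedding theorem \cite{Hig}. Its proof uses a tree with geometrically decreasing weights, a device that also appears in \cite{Chen}.

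\subsection{Methods and structure of the article}
Call a system of noncommutative polynomial equations \emph{approximable} if matrices can satisfy it up to errors of arbitrarily small normalized rank. Given a Turing machine $T$, we proceed in three steps, always in characteristic zero.
\begin{itemize}
\item For each input $n$ we write a finite system which has an exact matrix solution if $T$ halts on $n$, and is not approximable otherwise.
\item We merge these infinitely many systems into one finite system, which is approximable if and only if all of them are.
\item We turn this finite system into one matroid, which is almost multilinear if and only if the system is approximable.
\end{itemize}
The second step supplies the additional quantifier. It tests each of the original equations on a subspace of positive normalized dimension. These dimensions are summable, so that all but finitely many tests can be abandoned at a small cost in rank.

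The sections are arranged as follows.
\begin{enumerate}
\item Section~\ref{sec:prelim} fixes terminology and states the results we quote.
\item Section~\ref{sec:quadrangles} introduces our matroids and describes their representations.
\item Section~\ref{sec:scrambling} brings any finite system into the form these matroids require.
\item Sections~\ref{sec:halting} and~\ref{sec:finite} carry out the first and the second step.
\item Section~\ref{sec:complete} proves the two theorems, and Section~\ref{sec:consequences} proves the corollary.
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}
Rings are associative and unital, $\N$ contains $0$, and $\rk$ denotes the ordinary rank of a matrix over a field.

\subsection{Computability}
A set is $\Pi^0_1$ if its complement is recursively enumerable. It is $\Pi^0_2$ if it has the form $\{x\mid\forall k\,\exists l\ R(x,k,l)\}$ with $R$ decidable, and $\Sigma^0_2$ if its complement is $\Pi^0_2$. The set of Turing machines that halt on every input is $\Pi^0_2$-complete under many-one reductions. A $\Pi^0_2$-complete set is not $\Sigma^0_2$, so it is neither $\Pi^0_1$ nor decidable with a halting oracle. See \cite{Soa} for these facts.

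We use the effective form of the Davis--Putnam--Robinson--Matiyasevich theorem.

\begin{theorem}[\cite{Mati}]\label{thm:MRDP}
From a program enumerating a set $A\subseteq\N$ one can compute $s\in\N$ and $D\in\Z[y_0,\dots,y_s]$ such that $n\in A$ if and only if $D(n,a_1,\dots,a_s)=0$ for some $a_1,\dots,a_s\in\N$.
\end{theorem}

\subsection{Approximate solutions}
\begin{defn}
An \emph{asymptotic matrix ring} over $\F$ is a ring
\[
\cR=\prod_{k}M_{n_k}(\F)\Big/\big\{(A_k)\mid \rk(A_k)/n_k\to0\big\},
\]
where $(n_k)$ is a sequence of positive integers. A matrix $A$ over $\cR$ is represented by a sequence of block matrices $A_k$. We say that it \emph{has rank} $\rho$ if $\rk(A_k)/n_k\to\rho$, and \emph{has rank at most} $\rho$ if the upper limit is at most $\rho$.
\end{defn}

Such a ring is never zero. Multiplication by invertible matrices over $\cR$ preserves rank.

\begin{lemm}\label{lem:ring}
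Let $\cR$ be an asymptotic matrix ring.
\begin{enumerate}
\item An $a\times a$ matrix over $\cR$ is invertible if and only if it has rank $a$.
\item If $A$ is a matrix and $v$ a column over $\cR$, and both $A$ and $[A\mid v]$ have rank $\rho$, then $v=A\lambda$ for a column $\lambda$ over $\cR$.
\end{enumerate}
\end{lemm}
\begin{proof}
An invertible matrix has the rank of the identity. Conversely, a square matrix of corank $d$ over a field becomes invertible after adding a suitable matrix of rank $d$. This proves (a). In (b), the vectors $u$ for which $v_ku$ lies in the image of $A_k$ form a subspace of codimension $\rk[A_k\mid v_k]-\rk A_k=o(n_k)$. Choose $\lambda_k$ with $A_k\lambda_k=v_k$ on this subspace.
\end{proof}

\begin{defn}
A \emph{system} is a set of polynomials with integer coefficients in countably many noncommuting variables. We often write an equation $f=g$ for the polynomial $f-g$. A system is \emph{approximable over $\F$} if it has a solution in an asymptotic matrix ring over $\F$. It is \emph{exactly solvable over $\F$} if it has a solution in $M_n(\F)$ for some $n\ge1$.
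\end{defn}

By a diagonal argument, $\cF$ is approximable if and only if for every finite $\cF_0\subseteq\cF$ and every $\varepsilon>0$ there is a tuple $X$ of matrices of some size $n\geq 1$ with $\rk f(X)\le\varepsilon n$ for all $f\in\cF_0$. Finitely generated fields of characteristic zero embed in $\C$. Hence a system that is approximable over some field of characteristic zero is approximable over $\C$.

\subsection{Matroid representations}
For matroid terminology we refer to \cite{Oxl}.

\begin{lemm}\label{lem:descent}
Let $\K$ be an extension field of $\F$ and $M$ a matroid. The same errors are attained by arrangements over $\F$ and over $\K$. In particular $\delta_\F(M)=\delta_\K(M)$.
\end{lemm}
\begin{proof}
Extending scalars preserves the error. In the other direction, write spanning vectors of all subspaces in an arrangement over $\K$ as the columns of one matrix. Its entries and the inverses of its nonzero minors generate a finitely generated $\F$-algebra. The quotient by a maximal ideal is a finite extension $\F'$ of $\F$, and passing to it preserves the rank of every submatrix. Restricting scalars to $\F$ multiplies all dimensions by $[\F':\F]$. Multiply the scale by the same number.
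\end{proof}

Given columns $\{v_e\}_{e\in E}$ and $S\subseteq E$, let $v_S$ be the matrix with columns $v_e$ for $e\in S$.

\begin{lemm}\label{lem:columns}
Let $M=(E,r)$ be a simple matroid of rank three.
\begin{enumerate}
\item If $M$ is almost multilinear over $\F$, there are an asymptotic matrix ring $\cR$ over $\F$ and columns $v_e\in\cR^3$ such that $v_S$ has rank $r(S)$ for all $S\subseteq E$.
\item Conversely, suppose that columns $v_e\in\cR^3$ are given such that $v_S$ is invertible for every basis $S$ and has rank at most two for every other triple $S$. Then $M$ is almost multilinear over $\F$. If the columns are represented by constant sequences, $M$ is multilinear over $\F$.
\end{enumerate}
\end{lemm}
\begin{proof}
(a) Take arrangements with scales $c_k$ and errors tending to zero. The span of all subspaces in the $k$-th arrangement has dimension $3c_k+o(c_k)$. Map it to $\F^{3c_k}$ by a linear map of maximal rank. In the image of each $W_e$ choose $c_k$ vectors whose span is as large as possible, and let them represent $v_e$. Both operations change the dimension of any partial sum by $o(c_k)$.

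(b) If $S$ is contained in a basis or contains one, then $v_S$ has rank $r(S)$. Any other $S$ has $r(S)=2$. Fix two of its elements. By Lemma~\ref{lem:ring}(b), every column of $v_S$ is a right linear combination of their two columns, so $v_S$ has rank two. The column spaces of the matrices representing the $v_e$ now form arrangements of scale $n_k$ with errors tending to zero. For constant sequences the errors are constant, hence zero.
\end{proof}

\subsection{Solution groups}
Let $L$ be a finite list of equations $\zeta_a+\zeta_b+\zeta_c=\beta$ over $\F_2$ in unknowns $\zeta_1,\dots,\zeta_m$, with $a,b,c$ distinct in each equation. Its \emph{solution group} $\Gamma_L$ has generators $g_0,g_1,\dots,g_m$. The relations say that every generator has square one, that $g_0$ is central, and that for each equation the generators $g_a,g_b,g_c$ commute and satisfy $g_ag_bg_c=g_0^\beta$. A \emph{finite dimensional operator solution} of $L$ is a unitary representation of $\Gamma_L$ on some $\C^n$, $n\ge1$, in which $g_0$ acts as $-1$.

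In the game associated with $L$, one player receives a uniformly random equation and returns a satisfying assignment. The other receives a uniformly random unknown of that equation and returns a bit. They win if their answers agree. Let $\omega^*(L)$ be the supremum of the winning probabilities of finite dimensional entangled strategies. We only need this number to connect the next two theorems.

\begin{theorem}[Fu--Yu--Zhang--Zhao {\cite[Theorem 1]{FYZZ}}]\label{thm:FYZZ}
From a Turing machine and an input one can compute a list $L$ as above with the following properties. If the machine halts, then $L$ has a finite dimensional operator solution. Otherwise $\omega^*(L)\le0.9135$.
\end{theorem}

For $n\times n$ complex matrices put $\tau=\frac1n\tr$ and $\|A\|_2=\tau(A^*A)^{1/2}$. We say that $g_0$ \emph{survives in unitary approximations} if there is a sequence of tuples $(u_0,\dots,u_m)$ of unitary matrices along which the two sides of each defining relation of $\Gamma_L$ have $\|\cdot\|_2$-distance tending to zero, while $\|u_0-1\|_2$ stays bounded away from zero.

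\begin{theorem}[Slofstra {\cite[Section 3]{Slo}}]\label{thm:Slofstra}
If $g_0$ survives in unitary approximations, then $\omega^*(L)=1$.
\end{theorem}

\section{Quadrangle geometries}\label{sec:quadrangles}
Our matroids consist of one long line, whose points stand for variables, and of one quadrangle for each equation. The quadrangles can be translated independently of each other. This makes it easy to rule out unwanted collinearities.

\begin{defn}
An \emph{elementary system} consists of a finite set $\cS$ of symbols, including two symbols $0$ and $1$, and a nonempty finite list of relations of the following kinds:
\begin{itemize}
\item $x+y=z$, where $x,y,z\in\cS\setminus\{0\}$ are distinct;
\item $xy=z$, where $x,y,z\in\cS\setminus\{0,1\}$ are distinct.
\end{itemize}
An \emph{assignment} maps $\cS$ to a ring and sends the symbols $0,1$ to the elements $0,1$. It is \emph{separated} if the difference of the values of any two distinct symbols is invertible.
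\end{defn}

\begin{defn}
The \emph{quadrangle geometry} $M_\cS$ of an elementary system has as its points the elements of $\ell=\cS\cup\{\infty\}$ and, for each relation, four new points $p_1,\dots,p_4$. We call the new points \emph{affine}. The lines with more than two points are $\ell$ and, for each relation, the six sets $\{p_i,p_j,a_{ij}\}$, where the label $a_{ij}=a_{ji}\in\ell$ is given by the following table.
\[
\begin{array}{c|cccccc}
ij&12&34&13&24&14&23\\\hline
x+y=z&\infty&\infty&0&z&x&y\\
xy=z&0&\infty&y&x&z&1
\end{array}
\]
\end{defn}

Within a quadrangle, two pairs with a common point have different labels. So any two of the listed lines have at most one point in common, and they define a simple matroid of rank three \cite[Section 1.5]{Oxl}. Only the line $\ell$ has more than three points.

\begin{prop}\label{prop:sound}
If $M_\cS$ is almost multilinear over $\F$, then the elementary system has a solution in an asymptotic matrix ring over $\F$.
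\end{prop}
\begin{proof}
Take columns as in Lemma~\ref{lem:columns}(a); we write them as triples. We may multiply all of them on the left by one invertible matrix, and each of them on the right by a unit. By Lemma~\ref{lem:ring}(a), the matrix of every basis is invertible.

Fix an affine point $o$. We may assume that the columns of $o,0,\infty$ are the three standard columns, in this order. By Lemma~\ref{lem:ring}(b), points of $\ell$ have first coordinate zero. For $a\in\cS$ the set $\{o,a,\infty\}$ is a basis, so the second coordinate of $v_a$ is a unit and we may assume $v_a=(0,1,\bar a)$. Here $\bar0=0$. Since $\{o,0,1\}$ is a basis, $\bar1$ is a unit. After applying $\diag(1,1,\bar1^{-1})$ and rescaling $v_\infty$ we have $\bar1=1$. Finally $\{p,0,\infty\}$ is a basis for each affine point $p$, so we may assume that $v_p$ has first coordinate $1$.

Consider a quadrangle and write $v_{p_i}=(1,\alpha_i,\beta_i)$. By Lemma~\ref{lem:ring}(b), the column $v_{p_j}$ is a right linear combination of $v_{p_i}$ and $v_{a_{ij}}$. The first coordinates show that $v_{p_i}$ has coefficient $1$. Therefore
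\[
\alpha_j=\alpha_i\ \text{ if }a_{ij}=\infty,\qquad \beta_j-\beta_i=\bar a_{ij}(\alpha_j-\alpha_i)\ \text{ otherwise.}
\]
The set $\{p_1,p_3,\infty\}$ is a basis, so $d=\alpha_3-\alpha_1$ is a unit.

\emph{Case 1: the relation is $x+y=z$.} Here $\alpha_1=\alpha_2$ and $\alpha_3=\alpha_4$. The identity
\[
(\beta_4-\beta_2)+(\beta_3-\beta_1)=(\beta_4-\beta_1)+(\beta_3-\beta_2)
\]
becomes $\bar zd=\bar xd+\bar yd$.

\emph{Case 2: the relation is $xy=z$.} Here $\beta_1=\beta_2$ and $\alpha_3=\alpha_4$. We obtain
\[
\alpha_4-\alpha_2=\alpha_3-\alpha_2=\beta_3-\beta_2=\beta_3-\beta_1=\bar yd,
\]
and hence $\bar zd=\beta_4-\beta_1=\beta_4-\beta_2=\bar x\bar yd$.

Cancelling $d$ shows that $a\mapsto\bar a$ is a solution.
\end{proof}

\begin{prop}\label{prop:complete}
Suppose that an elementary system has a sequence of separated assignments in $M_{n_k}(\K)$ under which each relation holds up to a matrix of rank $o(n_k)$. Then $M_\cS$ is almost multilinear over $\K$. If one separated matrix assignment satisfies all relations, then $M_\cS$ is multilinear over $\K$.
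\end{prop}
\begin{proof}
Adjoin to $\K$ two indeterminates $\xi,\eta$ for each quadrangle. By Lemma~\ref{lem:descent} we may work over this larger field. Let $\cR$ be the corresponding asymptotic matrix ring, and identify symbols with their values. Set
\[
v_\infty=(0,0,1),\qquad v_a=(0,1,a)\quad(a\in\cS),\qquad v_{p_i}=(1,\xi+\alpha_i,\eta+\beta_i),
\]
where $\xi,\eta$ belong to the quadrangle of $p_i$ and $(\alpha_i,\beta_i)$ is as follows.
\[
\begin{array}{c|cccc}
&p_1&p_2&p_3&p_4\\\hline
x+y=z&(0,0)&(0,-y)&(1,0)&(1,x)\\
xy=z&(-1,0)&(-y,0)&(0,y)&(0,xy)
\end{array}
\]
The relations hold in $\cR$, so over $\cR$ we have
\begin{equation}\label{eq:difference}
v_{p_j}-v_{p_i}=v_{a_{ij}}\lambda_{ij}.
\end{equation}
For $ij=12,34,13,24,14,23$, the factors $\lambda_{ij}$ are $-y,x,1,1,1,1$ for a sum and $1-y,(x-1)y,1,y,1,y$ for a product. They are invertible matrices for every $k$, because the assignments are separated. We check the hypothesis of Lemma~\ref{lem:columns}(b) for each triple $S$.

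\emph{Case 1: $S\subseteq\ell$.} The first row of $v_S$ is zero, so its rank is at most two.

\emph{Case 2: $S$ has exactly one affine point.} Then $v_S$ is invertible. Indeed, either $\infty\in S$, or the two symbols in $S$ have an invertible difference.

\emph{Case 3: $S$ has at least two affine points, all in one quadrangle.} Fix one of them, $p_i$. By \eqref{eq:difference}, invertible column operations replace the column of each other affine point $p_j$ by $v_{a_{ij}}$. If $S$ is a line, two columns become equal and the rank is at most two. Otherwise we arrive at Case 2.

\emph{Case 4: $S$ meets at least two quadrangles.} Choose an affine $p\in S$ which is the only point of $S$ in its quadrangle, and let $\xi,\eta$ belong to that quadrangle. Choose another affine point $p'\in S$ and call the third point $q$. Subtract $v_{p'}$ from the other affine columns. It remains to invert a block matrix
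\[
\begin{bmatrix}\xi+A&C\\ \eta+B&D\end{bmatrix}
\]
in which $A,B,C,D$ do not involve $\xi,\eta$. For every $k$, one of $C,D$ is an invertible matrix. Namely, one of them is $1$ if $q\in\ell$, and one of them is some $\pm\lambda_{ij}$ if $q$ lies in the quadrangle of $p'$. If $q$ lies in a third quadrangle, $C$ is an indeterminate plus a matrix not involving it. If $C$ is invertible, the Schur complement $\eta+B-DC^{-1}(\xi+A)$ has a determinant that is monic in $\eta$, and so is invertible. If $D$ is invertible, argue in the same way with $\xi$.

Thus Lemma~\ref{lem:columns}(b) applies. For the last statement use a constant sequence.
\end{proof}

\section{Scrambling polynomial systems}\label{sec:scrambling}
Proposition~\ref{prop:complete} needs separated assignments. We now rewrite an arbitrary finite system so that separation can always be achieved.

\begin{construction}\label{con:scrambling}
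Let $\cP$ be a finite system. We may assume that it is written in a nonempty finite set of variables and does not contain the zero polynomial.
\begin{enumerate}[label=(S\arabic*)]
\item Introduce variables for the prefixes of monomials, with their defining equations, so that all polynomials have degree at most two. Then add a primed copy $x'$ of each variable $x$ and the equation $x=x'$. In every quadratic monomial replace the second factor by its primed copy.
\item Substitute $y_{x,1}+y_{x,2}+y_{x,3}$ for each variable $x$, primed or not. The \emph{basic symbols} are $0$, $1$, the variables $y_{x,i}$, and the quadratic monomials that now occur. For each such monomial add the relation expressing it as the product of its two factors.
\item Write each polynomial as $\sum_{j=1}^m\epsilon_j\mu_j$, where $m\ge1$, $\epsilon_j=\pm1$, and the $\mu_j$ are nonzero basic symbols, possibly repeated. Introduce new symbols
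\[
v_0,\dots,v_m,\qquad s'_1,\dots,s'_m,\qquad s_1,\dots,s_m,\qquad w_1,\dots,w_{m-1},
\]
used for this polynomial only. With the abbreviations $s_0=v_0$, $w_m=v_m$ and $w_0=s_m$, add for $1\le j\le m$ the relations
\[
s_{j-1}+\epsilon_j\mu_j=s'_j,\qquad s'_j+v_j=s_j,\qquad v_{j-1}+w_j=w_{j-1}.
\]
When $\epsilon_j=-1$, the first of these is written as $s'_j+\mu_j=s_{j-1}$.
\end{enumerate}
The result is an elementary system. We denote its quadrangle geometry by $M(\cP)$.
\end{construction}

\begin{theorem}\label{thm:matroid}
Let $\cP$ be a finite system and $\F$ any field. Then $M(\cP)$ is almost multilinear over $\F$ if and only if $\cP$ is approximable over $\F$. If $\cP$ is exactly solvable over $\F$, then $M(\cP)$ is multilinear over $\F$.
\end{theorem}
\begin{proof}
In any ring, the relations in (S3) give $s_m=\sum_jv_j+\sum_j\epsilon_j\mu_j$ and $w_0=\sum_jv_j$. Since $w_0=s_m$, they imply $\sum_j\epsilon_j\mu_j=0$. So a solution of the elementary system yields a solution of $\cP$ in the same ring. By Proposition~\ref{prop:sound}, if $M(\cP)$ is almost multilinear then $\cP$ is approximable.

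For the converse, assign any tuple $X$ of $n\times n$ matrices over $\F$ to the variables of $\cP$, and extend it to the variables of (S1) by their defining equations. Form $\K$ by adjoining to $\F$ two indeterminates $t_{x,1},t_{x,2}$ for each variable $x$ of (S1), and one indeterminate for each symbol $v_j$ of each polynomial. Assign to $v_j$ its indeterminate, viewed as a scalar matrix, and put
\[
y_{x,1}=t_{x,1},\qquad y_{x,2}=t_{x,2},\qquad y_{x,3}=x-t_{x,1}-t_{x,2}.
\]
Define the values of the quadratic monomials, of $s'_j,s_j$, and of $w_{m-1},\dots,w_1$ by their relations. Only the relations $v_0+w_1=w_0$ can fail. The two sides of such a relation differ by $0$ or by $\pm f(X)$ for some $f\in\cP$.

We claim that this assignment is separated. Regard all values as polynomials in the indeterminates with matrix coefficients, and consider two distinct symbols.

\emph{Case 1: both symbols are basic.} The top-degree parts of the $y_{x,i}$ are pairwise non-proportional scalar linear forms. By unique factorization, the top-degree part of a quadratic monomial determines its two factors. By (S1) it determines their order as well. So distinct basic symbols have distinct scalar top-degree parts. The top-degree part of their difference is therefore a nonzero scalar polynomial, and the determinant of the difference is nonzero.

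\emph{Case 2: at least one symbol is not basic.} Each value is a sum of distinct indeterminates $v_j$ plus a matrix involving none of them. Call the set of these indeterminates its support. Basic symbols have empty support, and the supports of $v_j$, $s'_j$, $s_j$ and $w_j$ (the last for $j\ge1$) are
\[
\{v_j\},\qquad\{v_0,\dots,v_{j-1}\},\qquad\{v_0,\dots,v_j\},\qquad\{v_j,\dots,v_m\}.
\]
If the two supports differ, the difference of the values is $\pm v_j$ plus a matrix not involving $v_j$, for some indeterminate $v_j$. It is thus invertible. If the supports agree, the symbols are $s_{j-1}$ and $s'_j$ for some $j$. They differ by $\pm\mu_j$, which is invertible by Case 1 applied to $\mu_j$ and $0$.

This proves the claim. Now let $X$ run through a sequence representing a solution of $\cP$ in an asymptotic matrix ring, or let $X$ be an exact solution. Proposition~\ref{prop:complete} and Lemma~\ref{lem:descent} finish the proof.
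\end{proof}

\section{The halting problem and rank approximations}\label{sec:halting}
The goal of this section is the following theorem.

\begin{theorem}\label{thm:halting}
From a Turing machine and an input one can compute a finite system which is exactly solvable over $\Q$ if the machine halts, and is not approximable over any field of characteristic zero otherwise.
\end{theorem}

Following Bachner \cite{Bac}, we express the generators of a solution group through elementary matrices over a group ring. This forces rank approximations to be nearly unitary in a suitable basis.

\subsection{The system of a solution group}
\begin{construction}\label{con:Q}
Let $\Gamma_L$ be a solution group with generators $g_0,\dots,g_m$. Let $\Phi$ be the free product of groups of order two with these generators, and let $\Lambda$ be the span of $1,g_0,\dots,g_m$ in $\F_{11}[\Phi]$. Write $e_{ij}(a)$ for the elementary matrices in $\mathrm{GL}_3(\F_{11}[\Phi])$ and set
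\[
X_1=e_{12}(\Lambda),\quad X_2=e_{23}(\Lambda),\quad X_3=e_{31}(\Lambda),\qquad H_i=\langle X_i,X_{i+1}\rangle,
\]
with indices modulo three. The group $H_1$ consists of upper unitriangular matrices with entries in the span of $\Lambda\cdot\Lambda$. It is thus a finite $11$-group in which commutators are central. The same holds for $H_2$ and $H_3$, by permuting coordinates. All three multiplication tables are computable.

For $a\in\Lambda$ with $a^2=1$ put $w(a)=e_{12}(a)e_{21}(-a)e_{12}(a)$. Direct multiplication gives
\[
e_{21}(-a)=e_{23}(-a)e_{31}(1)e_{23}(a)e_{31}(-1),\qquad w(g_j)w(-1)=\diag(g_j,g_j,1).
\]
This writes $\diag(g_j,g_j,1)$ as an explicit product of elements of $X_1\cup X_2\cup X_3$.

The system $\cQ_L$ has a variable $z_h$ for each $h\in H_1\cup H_2\cup H_3$, and four more variables $a_1,a_2,b_1,b_2$. Let $d_j$ be the monomial in the $z_h$ that corresponds to the product just found. The equations are:
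\begin{enumerate}[label=(Q\arabic*)]
\item $z_1=1$, and $z_hz_{h'}=z_{hh'}$ whenever $h,h'$ lie in the same $H_i$;
\item the defining relations of $\Gamma_L$, with $d_j$ in place of $g_j$;
\item $a_1(1-d_0)b_1+a_2(1-d_0)b_2=1$.
\end{enumerate}
\end{construction}

\begin{lemm}\label{lem:Qcomplete}
If $L$ has a finite dimensional operator solution, then $\cQ_L$ is exactly solvable over $\Q$.
\end{lemm}
\begin{proof}
Finitely generated linear groups are residually finite by Mal'cev's theorem. So $g_0$ is nontrivial in some finite quotient $\bar\Gamma$ of $\Gamma_L$. Let $z_h$ be the image of $h$ in the regular representation of the finite group $\mathrm{GL}_3(\F_{11}[\bar\Gamma])$. Then (Q1) and (Q2) hold. Moreover $d_0$ is the matrix of an involution without fixed points, so the rank of $1-d_0$ is half its size. Hence (Q3) can be solved as well.
\end{proof}

\subsection{Three lemmas on inner products}
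The first lemma is a special case of an estimate of Ershov and Jaikin-Zapirain \cite{EJ}.

\begin{lemm}\label{lem:angle}
Consider a finite dimensional unitary representation of $H_i$ without nonzero invariant vectors. If $\xi$ is fixed by $X_i$ and $\eta$ by $X_{i+1}$, then $|\langle\xi,\eta\rangle|\le11^{-1/2}\|\xi\|\|\eta\|$.
\end{lemm}
\begin{proof}
Let $E,E'$ be the averaging projections of $X_i,X_{i+1}$. It suffices to show that $EE'E$ has operator norm at most $1/11$ in each nontrivial irreducible representation $\pi$. By Schur's lemma, $\pi(x)\pi(y)=\chi(x,y)\pi(y)\pi(x)$ for a bicharacter $\chi$ on $X_i\times X_{i+1}$. If $\chi$ is trivial, then $\pi$ is a nontrivial character and one of $E,E'$ vanishes. Otherwise the elements $y$ with $\chi(\cdot,y)=1$ form a subgroup of index at least $11$ in $X_{i+1}$. For all other $y$ we have $E\pi(y)E=0$. Averaging over $y$ gives the bound.
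\end{proof}

We identify a positive definite matrix $P$ with the inner product it defines. For two such matrices put
\[
B(P,P')=(P+P')^{-1}(P'-P)=1-2(P+P')^{-1}P.
\]
Then $B(P',P)=-B(P,P')$, and for invertible $g$ we have
\begin{equation}\label{eq:equivariance}
B(g^*Pg,g^*P'g)=g^{-1}B(P,P')g.
\end{equation}
Diagonalizing both forms simultaneously shows that $B(P,P')$ is self-adjoint for both of them, with eigenvalues in $(-1,1)$. Given $P_1,P_2,P_3$, we abbreviate $B_{ij}=B(P_i,P_j)$.

The next inequality is \cite[Proposition 5.3]{Bac} in different notation, and we follow the proof given there.

\begin{lemm}\label{lem:triangle}
For all positive definite $P_1,P_2,P_3$,
\[
\sum_{i=1}^3\tau(B_{i,i-1}B_{i,i+1})\ge\frac13\sum_{i=1}^3\tau(B_{i,i+1}^2).
\]
\end{lemm}
\begin{proof}
All these traces are real, since the two factors are self-adjoint for a common form. By \eqref{eq:equivariance} we may assume $P_2=1$. Then $u=B_{21}$ and $v=B_{23}$ are Hermitian of norm less than one, with $P_1=(1-u)^{-1}(1+u)$ and $P_3=(1+v)(1-v)^{-1}$. Hence
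\begin{align*}
P_1+P_3&=2(1-u)^{-1}(1-uv)(1-v)^{-1},\\
P_3-P_1&=2(1-u)^{-1}(v-u)(1-v)^{-1},
\end{align*}
and $B_{13}=(1-v)(1-uv)^{-1}(v-u)(1-v)^{-1}$. It follows that
\[
\tau(B_{32}B_{31})=\tau(vB_{13})=1-\tau\big((1-uv)^{-1}(1-v^2)\big).
\]
Let $R=\re(1-uv)=1-\frac12(uv+vu)$, so that $0<R<2$. Writing $1-uv=R^{1/2}(1+\sqrt{-1}\,S)R^{1/2}$ with $S$ Hermitian, we get
\[
\re\big((1-uv)^{-1}\big)=R^{-1/2}(1+S^2)^{-1}R^{-1/2}\le R^{-1}.
\]
Therefore $\tau(B_{32}B_{31})\ge1-\tau(R^{-1}(1-v^2))$. By symmetry, $\tau(B_{12}B_{13})\ge1-\tau(R^{-1}(1-u^2))$. These two lower bounds add up to
\[
\tau\big(R^{-1}(2R-2+u^2+v^2)\big)=\tau\big(R^{-1}(u-v)^2\big)\ge\tfrac12\tau\big((u-v)^2\big).
\]
Adding $\tau(B_{21}B_{23})=\tau(uv)$, we find that the left side of the lemma is at least $\frac12\tau(B_{12}^2)+\frac12\tau(B_{23}^2)$. Average this bound over the cyclic shifts of the indices.
\end{proof}

\begin{lemm}\label{lem:balance}
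Let $\pi_i:H_i\to\mathrm{GL}_n(\C)$ be representations for $i=1,2,3$, and let $E_i$ denote averaging over conjugation by $\pi_i(H_i)$. For every $\varepsilon>0$ there are $\pi_i$-invariant inner products $P_i$ such that the matrices $A_i=E_i(B_{i,i-1}+B_{i,i+1})$ satisfy $\tau(A_i^2)\le\varepsilon$.
\end{lemm}
\begin{proof}
Invariant inner products exist because the groups are finite. On triples of them consider the nonnegative function
\[
F=\sum_{i<j}\big(2\log\det(P_i+P_j)-\log\det P_i-\log\det P_j\big),
\]
and choose a triple at which $F$ is within $\varepsilon n/8$ of its infimum. Fix $i$ and pass to a basis with $P_i=1$; this does not change $F$. Then $A=A_i$ is Hermitian and commutes with the unitary group $\pi_i(H_i)$, so $e^{tA}$ is an invariant inner product for every real $t$. Let $F(t)$ be the value of $F$ with $e^{tA}$ in place of $P_i$. We have
\[
F'(0)=\sum_{j\ne i}\tr\big((2(1+P_j)^{-1}-1)A\big)=-\sum_{j\ne i}\tr(B_{ij}A)=-\tr(A^2).
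\]
The second derivative of $\log\det(e^{tA}+P_j)$ is $\tr(KA^2)-\tr(KAKA)$, where $K=e^{tA/2}(e^{tA}+P_j)^{-1}e^{tA/2}$. As $0\le K\le1$, this is at most $\tr(A^2)$. So $F''(t)\le4\tr(A^2)$, and $F(1/4)\le F(0)-\tr(A^2)/8$. By the choice of the triple, $\tr(A^2)\le\varepsilon n$.
\end{proof}

\subsection{Unitarization}
\begin{prop}\label{prop:unitarize}
If $\cQ_L$ is approximable over $\C$, then $g_0$ survives in unitary approximations.
\end{prop}
\begin{proof}
Take a sequence of assignments of $n\times n$ matrices under which every equation holds up to rank $o(n)$. We suppress the index of the sequence, and all asymptotic notation refers to it.

\emph{Step 1: exact representations of the finite groups.} Let $V_i$ be the space of vectors $v$ with $z_1v=v$ and $z_hz_{h'}v=z_{hh'}v$ for all $h,h'\in H_i$. It has codimension $o(n)$. For $v\in V_i$ and $g\in H_i$ we have $z_1z_gv=z_gv$ and $z_hz_{h'}z_gv=z_{hh'g}v=z_{hh'}z_gv$, so $z_gv\in V_i$. Hence the $z_h$ define a representation of $H_i$ on $V_i$. Extending it trivially on a complement gives a representation $\pi_i$ on $\C^n$ with $\rk(\pi_i(h)-z_h)=o(n)$ for all $h\in H_i$.

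\emph{Step 2: the inner products nearly agree.} Choose $P_i$ by Lemma~\ref{lem:balance}, with $\varepsilon=o(1)$. Put $\beta_i=\tau(B_{i,i+1}^2)^{1/2}\le1$. Fix $i$ and work in a basis with $P_i=1$. Then $H_i$ acts unitarily on $(M_n(\C),\|\cdot\|_2)$ by conjugation, and $E_i$ is the orthogonal projection onto the invariants. Write $\xi=B_{i,i-1}$ and $\eta=B_{i,i+1}$.

Let $x\in X_{i+1}\subseteq H_i\cap H_{i+1}$ and $g=\pi_i(x)$. Since $g-\pi_{i+1}(x)$ has rank $o(n)$, so does $g^*P_{i+1}g-P_{i+1}$. By \eqref{eq:equivariance},
\[
g^{-1}\eta g-\eta=2(1+P_{i+1})^{-1}-2(1+g^*P_{i+1}g)^{-1}.
\]
This matrix has rank $o(n)$ and operator norm at most two, so its $\|\cdot\|_2$-norm is $o(1)$. Thus $\eta$ is within $o(1)$ of its average $\eta'$ over $X_{i+1}$. Likewise $\xi$ is within $o(1)$ of its average $\xi'$ over $X_i$. Lemma~\ref{lem:angle} now gives
\begin{align*}
\tau(\xi\eta)&=\langle E_i\xi,E_i\eta\rangle+\langle(1-E_i)\xi',(1-E_i)\eta'\rangle+o(1)\\
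&\le\tfrac14\|E_i(\xi+\eta)\|_2^2+11^{-1/2}\beta_{i-1}\beta_i+o(1).
\end{align*}
The first term on the right is $\tau(A_i^2)/4=o(1)$. Summing over $i$ and using Lemma~\ref{lem:triangle}, we obtain
\[
\frac13\sum_i\beta_i^2\le\frac1{\sqrt{11}}\sum_i\beta_i^2+o(1).
\]
As $\sqrt{11}>3$, all $\beta_i$ tend to zero.

\emph{Step 3: unitary matrices.} Work in a basis with $P_1=1$. Write $A\approx A'$ if $A-A'$ is the sum of a matrix of operator norm $o(1)$ and a matrix of rank $o(n)$. For unitary $U,U'$, the relations $A\approx U$ and $A'\approx U'$ imply $AA'\approx UU'$. Also $U\approx U'$ implies $\|U-U'\|_2=o(1)$, because the summand of small rank is then bounded.

By Step 2, $\|(1+P_j)^{-1}(P_j-1)\|_2=o(1)$ for each $j$. So all but $o(n)$ eigenvalues of $P_j$ are within $o(1)$ of $1$, and $P_j^{\pm1/2}\approx1$. For $h\in H_j$ the matrix $U=P_j^{1/2}\pi_j(h)P_j^{-1/2}$ is unitary, and $z_h\approx P_j^{-1/2}UP_j^{1/2}\approx U$. Multiplying, we find unitary matrices $u_0,\dots,u_m$ with $d_l\approx u_l$ for all $l$. By (Q2) they satisfy the relations of $\Gamma_L$ up to $o(1)$ in $\|\cdot\|_2$.

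Finally, (Q3) gives $\rk(1-d_0)\ge n/2-o(n)$, and $(1+d_0)(1-d_0)$ has rank $o(n)$ by (Q2). Hence $d_0=-1$ on a subspace of dimension at least $n/2-o(n)$. After discarding $o(n)$ further dimensions, $u_0+1$ has operator norm $o(1)$ on this subspace. Therefore $\|u_0-1\|_2^2\ge2-o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:halting}]
Compute $L$ by Theorem~\ref{thm:FYZZ} and output $\cQ_L$. If the machine halts, apply Lemma~\ref{lem:Qcomplete}. If $\cQ_L$ is approximable in characteristic zero, it is approximable over $\C$. Then $\omega^*(L)=1$ by Proposition~\ref{prop:unitarize} and Theorem~\ref{thm:Slofstra}, so the machine halts.
\end{proof}

\section{From recursively enumerable systems to finite systems}\label{sec:finite}
We first show how to reduce the number of variables, and then the number of equations.

\subsection{Finitely many variables}
\begin{lemm}\label{lem:nine}
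There is a computable sequence $q_0,q_1,\dots$ of integer polynomials in nine noncommuting variables with the following property. For any $Y_0,\dots,Y_N\in M_d(\F)$ there are a nonzero finite dimensional space $H$ and operators on $H\otimes\F^d$ at which $q_n$ takes the value $1\otimes Y_n$ for every $n\le N$.
\end{lemm}
\begin{proof}
Call the variables $x,s_1,s_2,t_1,t_2,a_1,a_2,b_1,b_2$ and put
\[
\phi(y)=t_1ys_1+t_2ys_2,\qquad\psi(y)=a_1yb_1+a_2yb_2,\qquad q_n=\psi(\phi^n(x)).
\]
Let $H=H_0\oplus\dots\oplus H_N$ with $\dim H_n=2^{N-n}$. For $n<N$ identify $H_n$ with $H_{n+1}\oplus H_{n+1}$. Let $s_1,s_2:H_n\to H_{n+1}$ be the projections and $t_1,t_2:H_{n+1}\to H_n$ the inclusions, extended by zero on $H_N$ and $H_0$ respectively. Since $\dim H<2\dim H_0$, there are operators $a_j,b_j$ on $H$ with $b_jH\subseteq H_0$ and $a_1b_1+a_2b_2=1$. Tensor these eight operators with the identity of $\F^d$, and set $x=\bigoplus_n1_{H_n}\otimes Y_n$.

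On operators of this block diagonal form, $\phi$ replaces the sequence $(Y_0,\dots,Y_N)$ by $(Y_1,\dots,Y_N,0)$, and $\psi$ returns $1_H\otimes Y_0$.
\end{proof}

\subsection{Finitely many equations}
\begin{theorem}\label{thm:finite}
From $m$ and a program enumerating a system $\cF\subseteq\Z\langle x_1,\dots,x_m\rangle$ one can compute a finite system $\cP$, in these and some further variables, such that:
\begin{enumerate}
\item every solution of $\cP$ in any ring restricts to a solution of $\cF$;
\item if $\cF$ is approximable over a field $\F$ of characteristic zero, then so is $\cP$.
\end{enumerate}
\end{theorem}

The system $\cP$ describes all runs of a simple register machine. A run writes down a polynomial and guesses a Diophantine witness for its membership in $\cF$.

\begin{construction}\label{con:machine}
Start with three \emph{registers} $y_0,u,v$, which hold elements of $\Z\langle x_1,\dots,x_m\rangle$ and have initial values $0,1,0$. There are $m+2$ \emph{writing instructions}. Instruction $i\in\{1,\dots,m+2\}$ replaces $y_0$ by $(m+2)y_0+i$, and replaces $(u,v)$ by
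\[
(x_iu,v)\ \text{ if }i\le m,\qquad(1,v+u)\ \text{ if }i=m+1,\qquad(1,v-u)\ \text{ if }i=m+2.
\]
For each $n\in\N$, exactly one sequence of writing instructions leads to $y_0=n$. Let $f_n$ be the resulting value of $v$. The map $n\mapsto f_n$ is computable. It is onto $\Z\langle x_1,\dots,x_m\rangle$, since a polynomial can be written one signed monomial at a time. By Theorem~\ref{thm:MRDP} we can compute $D\in\Z[y_0,\dots,y_s]$ such that
\[
f_n\in\cF\iff D(n,n_1,\dots,n_s)=0\ \text{ for some }n_1,\dots,n_s\in\N.
\]
Order the factors of each monomial of $D$ arbitrarily, to view it as a noncommutative polynomial.

Add registers $y_1,\dots,y_s$ with initial value $0$, which the writing instructions leave unchanged. For each $j\geq 1$ add an instruction that increases $y_j$ by one and changes nothing else. There are now $k=m+2+s$ instructions. For a register $\rho$, let $\rho^{(i)}$ be its new value under instruction $i$, as a polynomial in the $x_l$ and the registers. For a word $w$ in the instructions, let $\rho^w\in\Z\langle x_1,\dots,x_m\rangle$ be the value of $\rho$ after running $w$ from the initial state. Put $D^w=D(y_0^w,\dots,y_s^w)\in\Z$. Every point of $\N^{s+1}$ occurs as $(y_0^w,\dots,y_s^w)$, and $v^w=f_n$ for $n=y_0^w$. Hence
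\begin{equation}\label{eq:F}
\cF=\{v^w\mid D^w=0\}.
\end{equation}

The variables of $\cP$ are the $x_l$, the registers, a variable $z$, and \emph{control variables} $e,a_1,a_2,b_1,b_2,\sigma_{ij},\theta_{ij}$ for $1\le i\le k$ and $1\le j\le2k$. The equations are:
\begin{enumerate}[label=(P\arabic*)]
\item each $x_l$ commutes with each control variable;
\item $a_1eb_1+a_2eb_2=1$;
\item $\sum_j\theta_{ij}\sigma_{ij}=1$ for each $i$;
\item $\rho e=e\rho^\emptyset$ and $\rho\sigma_{ij}=\sigma_{ij}\rho^{(i)}$ for each register $\rho$ and all $i,j$;
\item $v=zD(y_0,\dots,y_s)$.
\end{enumerate}
\end{construction}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
(a) Fix a solution of $\cP$ in a ring. For a word $w=i_1\dots i_n$ and indices $j_1,\dots,j_n$ put
\[
c=\sigma_{i_nj_n}\cdots\sigma_{i_1j_1}e.
\]
By (P1), $c$ commutes with the $x_l$. We claim that $\rho c=c\,\rho^w(x)$ for every register $\rho$. For the empty word this is part of (P4). Suppose that it holds for $w$. Then any polynomial in the $x_l$ and the registers can be moved from the left of $c$ to its right, provided each register $\rho$ is replaced by $\rho^w(x)$. So (P4) gives
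\[
\rho\,\sigma_{ij}c=\sigma_{ij}\rho^{(i)}c=\sigma_{ij}c\,\rho^{wi}(x),
\]
which is the claim for $wi$.

Let $f\in\cF$. By \eqref{eq:F} there is a word $w$ with $v^w=f$ and $D^w=0$. For all $j_1,\dots,j_n$, the claim and (P5) yield
\[
c\,f(x)=vc=zD(y_0,\dots,y_s)c=zcD^w=0.
\]
Multiply on the left by $\theta_{i_1j_1}\cdots\theta_{i_nj_n}$ and sum over $j_1,\dots,j_n$. By (P3) we get $ef(x)=0$. Now (P1) and (P2) give $f(x)=a_1ef(x)b_1+a_2ef(x)b_2=0$.

(b) Fix $N\ge1$. By \eqref{eq:F} and the hypothesis, there is a tuple $X$ of matrices of some size $d$ such that $\rk v^w(X)\le2^{-N}d$ for the finitely many words $w$ with $|w|\le N$ and $D^w=0$. Let
\[
H=\bigoplus_{|w|\le N}H_w,\qquad\dim H_w=(2k)^{N-|w|}.
\]
The words of length $n$ contribute $2^{-n}\dim H_\emptyset$ to the dimension. In particular $\dim H<2\dim H_\emptyset$. Let $e$ be the projection onto $H_\emptyset$, and choose operators $a_j,b_j$ on $H$ satisfying (P2).

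For $|w|<N$ and each $i$, identify $H_w$ with the direct sum of $2k$ copies of $H_{wi}$. Let $\sigma_{ij}:H_w\to H_{wi}$ and $\theta_{ij}:H_{wi}\to H_w$ be the $j$-th projection and inclusion. Let these operators vanish on all summands where they have not been defined.

We assign operators on $H\otimes\F^d$ to all variables. The control variables act on the first factor, and $x_l$ acts as $1\otimes X_l$. The registers and $z$ are block diagonal. On $H_w\otimes\F^d$ a register $\rho$ acts as $1\otimes\rho^w(X)$, and $z$ acts as $1\otimes v^w(X)/D^w$ if $D^w\ne0$ and as $0$ otherwise. The division is possible because $\F$ has characteristic zero.

Equations (P1), (P2) and (P4) hold exactly. For (P4), note that $\sigma_{ij}$ maps $H_w$ into $H_{wi}$ if $|w|<N$ and to zero if $|w|=N$. Equations (P3) fail only on the summands with $|w|=N$, which make up at most a fraction $2^{-N}$ of the dimension. The difference of the two sides of (P5) is block diagonal, and its only nonzero blocks are of the form $1\otimes v^w(X)$ with $D^w=0$. So its normalized rank is at most $2^{-N}$ too. Since $N$ is arbitrary, $\cP$ is approximable over $\F$.
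\end{proof}

\section{\texorpdfstring{Almost multilinear representability is $\Pi^0_2$-complete in characteristic zero}{Almost multilinear representability is Pi-2-complete in characteristic zero}}\label{sec:complete}
We can now compose the three reductions.

\begin{theorem}\label{thm:reduction}
From a Turing machine $T$ one can compute a quadrangle geometry $M_T$ with the following properties. If $T$ halts on every input, then $M_T$ is almost multilinear over every field of characteristic zero. Otherwise it is almost multilinear over no such field.
\end{theorem}
\begin{proof}
For $n\in\N$ let $\cQ_n$ be the system that Theorem~\ref{thm:halting} assigns to $T$ and the input $n$. Number the variables of $\cQ_0,\cQ_1,\dots$ consecutively, so that different systems have no variable in common. Substitute the polynomial $q_j$ of Lemma~\ref{lem:nine} for the $j$-th variable. The union of the resulting systems is a system $\cF$ in nine variables, and a program enumerating it can be computed from $T$. Let $\cP$ be the finite system given by Theorem~\ref{thm:finite}, and put $M_T=M(\cP)$.

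Suppose that $T$ halts on every input. Then each $\cQ_n$ is exactly solvable over $\Q$. By taking direct sums of copies, any finitely many of them have solutions of a common size. By Lemma~\ref{lem:nine}, every finite subset of $\cF$ is exactly solvable over $\Q$. So $\cF$ is approximable over $\Q$, and so is $\cP$ by Theorem~\ref{thm:finite}(b). By Theorem~\ref{thm:matroid} and Lemma~\ref{lem:descent}, $M_T$ is almost multilinear over every field of characteristic zero.

Conversely, suppose that $M_T$ is almost multilinear over a field $\F$ of characteristic zero. By Theorem~\ref{thm:matroid}, $\cP$ has a solution in an asymptotic matrix ring $\cR$ over $\F$. By Theorem~\ref{thm:finite}(a), so does $\cF$. The values of the $q_j$ then solve every $\cQ_n$ in $\cR$. By Theorem~\ref{thm:halting}, $T$ halts on every input.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:descent}, a matroid is almost multilinear over $\F$ if and only if for every $k\ge1$ it has an arrangement over $\Q$ of error less than $1/k$. Arrangements over $\Q$ can be listed and their errors computed, so this is a $\Pi^0_2$ condition. Hardness follows from Theorem~\ref{thm:reduction}. Quadrangle geometries are simple, have rank three, and have only one line with more than three points.
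\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
For (a), apply Theorem~\ref{thm:matroid} to the system of Theorem~\ref{thm:halting}.

For (b) we use a sofic group, as in \cite{KY}. Fix a finitely presented solvable group $G$ with undecidable word problem \cite{Kha}. Given a word $w$, let $\cP_w$ have variables for the generators of $G$ and for their inverses, and four more variables $a_1,a_2,b_1,b_2$. Its equations are the relations of $G$, including those between generators and their inverses, and
\[
a_1(1-w)b_1+a_2(1-w)b_2=1.
\]
If $w=1$ in $G$, this system has no solution in a nonzero ring.

Suppose that $w\ne1$. Solvable groups are amenable and hence sofic. So there is a sequence of assignments of permutations of $n$ points to the generators under which each relator moves $o(n)$ points and $w$ fixes $o(n)$ points. Over any field, the permutation matrices satisfy the relations of $G$ up to rank $o(n)$. The permutation $w$ has at most $n/2+o(n)$ cycles, so $\rk(1-w)\ge n/2-o(n)$. Thus the last equation can be satisfied up to rank $o(n)$ as well. By Theorem~\ref{thm:matroid}, $M(\cP_w)$ is almost multilinear over a given field if and only if $w\ne1$ in $G$.
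\end{proof}

\section{Rank inequalities and approximation}\label{sec:consequences}
\begin{proof}[Proof of Corollary~\ref{cor:main}]
Let $\mathcal A$ be the set of matroids of rank three that are almost multilinear over $\F$. By Theorem~\ref{thm:main} it is not $\Sigma^0_2$, and in particular not $\Pi^0_1$.

(a) The matroids of rank three that satisfy the given inequalities form a $\Pi^0_1$ set. It contains $\mathcal A$, because the inequalities are preserved under positive scaling and limits. If the two sets differed by finitely many isomorphism classes, $\mathcal A$ would be $\Pi^0_1$.

(b) Suppose that an algorithm returned rational numbers $\delta_k(M)$ with $|\delta_k(M)-\delta_\F(M)|\le1/k$. Then $M\in\mathcal A$ would be equivalent to $\delta_k(M)\le1/k$ for all $k$, which is a $\Pi^0_1$ condition.

(c) Let $R(M,k)$ say that $M$ has an arrangement over $\C$ of scale at most $f(k)$ and error less than $1/k$. Such an arrangement spans a space of dimension at most $4f(k)$. Thus $R(M,k)$ is expressed by a computable first-order sentence about the field $\C$, and is decidable. If every $M\in\mathcal A$ satisfied $R(M,k)$ for all large $k$, then $\mathcal A$ would be defined by the $\Sigma^0_2$ condition $\exists k_0\,\forall k\ge k_0\ R(M,k)$. So for some $M\in\mathcal A$ the statement $R(M,k)$ fails for infinitely many $k$. An arrangement over $\F$ is defined over a finitely generated subfield, and therefore yields an arrangement over $\C$ with the same scale and error. Hence this matroid has the required property.
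\end{proof}

\end{document}
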